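# Safe Federated Convex Optimization under Bit Budgets: Near-Optimal Round Complexity with Many Clients in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated minimization of a convex Lipschitz objective under a convex Lipschitz functional constraint. In each round the server broadcasts $q_0d$ bits, and $m$ sampled clients each make $E$ oracle calls and return $qd$ bits. Let $N=GD/\epsilon$ be the inverse relative accuracy, and let $\sigma$ bound the local constraint values at a feasible starting point. Using shared randomness, we find an $\epsilon$-solution in

$$\tilde O\left(\frac{N^2}{E}+\frac{N}{q_0}+\frac{N^2}{mq}+\frac{\sigma^2}{m\epsilon^2}\right)$$

rounds. With high probability, every point that any client evaluates violates the global constraint by at most $\epsilon$.

When there are at least $N^2+\sigma^2/\epsilon^2$ clients and $d$ is sufficiently large relative to the other parameters, we prove that this bound is optimal up to logarithms. The lower bound covers all randomized protocols and all encodings, safe or not. In the same high-dimensional regime, any number $n\ge2$ of clients needs $\Omega(dN)$ downlink bits and $\Omega(d\min\{N^2,\sqrt nN\})$ uplink bits. We count rounds, bits and oracle calls, but not encoding time.

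## 1 Introduction

Consider the problem

$$w^*\in\arg\min_{w\in\mathcal X}\Big\{f(w):=\tfrac1n\sum_{j=1}^nf_j(w)\quad\text{s.t.}\quad g(w):=\tfrac1n\sum_{j=1}^ng_j(w)\le0\Big\}.\tag{1}$$

Client $j$ holds convex $G$-Lipschitz functions $f_j,g_j$, and $\mathcal X\subset\mathbb R^d$ has diameter at most $D$. Write $N=GD/\epsilon$. FedSGM (2026) treats (1) under four restrictions at once.

- **Functional constraints.** No party knows the feasible set. If $g$ is a safety cost, running an infeasible model during training is itself harmful.
- **Compression in both directions.** An uplink message carries a fraction $q$ of a vector, and a downlink message a fraction $q_0$.
- **Local updates.** A client makes $E$ oracle calls per round.
- **Partial participation.** Only $m$ random clients are active in each round.

That paper describes these difficulties as tightly coupled and asks for lower bounds. We determine how much coupling is unavoidable when clients are numerous and the dimension is high.

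**Limitations of existing approaches.** Under strong compression, FedSGM's guarantee requires order $N^2(E+n/(mq_0q^2))$ rounds, and its accuracy has a floor caused by client sampling. Upadhyay et al. (2026) remove the floor at the rate $\tilde O(T^{-1/3}/\sqrt{qq_0})$. With full participation, Islamov et al. (2025) give $O(N^2/(qq_0))$ rounds and ask whether the two compression factors can be made additive. Even a positive answer would leave a downlink cost of $N^2/q_0$.

All of these guarantees concern the feasibility of an averaged iterate. Moreover, the lower bound of Islamov et al. applies to zero-respecting algorithms and an adversarial compressor, so it does not limit a well-designed code with the same budget. Appendix C discusses further work.

**Contributions.**

1. **A downlink cost of $N/q_0$.** Our method, AnchorSGM, attains the bound in the abstract. Its downlink term is linear in $1/\epsilon$ even without local steps or private client state.
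2. **Safety of every evaluation.** The same method keeps every oracle call, including all local iterates, $\epsilon$-feasible with high probability. It needs a feasible start but no Slater condition.
3. **Lower bounds for arbitrary encodings.** In sufficiently high dimension, we bound the downlink and uplink bits of every oracle protocol with a common broadcast. For $n\ge N^2+\sigma^2/\epsilon^2$, all four terms of the upper bound are necessary.

## 2 Problem Setup and Preliminaries

**Notation.** Norms are Euclidean, and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. The symbol $\tilde O$ hides powers of $\log(N/\delta)$ only, where $\delta$ is the failure probability.

**Assumption 1.** Every $f_j$ and $g_j$ is convex and $G$-Lipschitz on $\mathbb R^d$. The set $\mathcal X$ is known, convex and compact, with diameter at most $D$.

**Assumption 2.** A known point $w_0\in\mathcal X$ satisfies $g(w_0)\le0$ and $|g_j(w_0)|\le\sigma$ for all $j$.

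**Protocols.** Client $j$ learns about its functions only through an oracle. Given a point, the oracle returns the values of $f_j,g_j$ and a measurably chosen subgradient of each. Fix $q,q_0\in(0,1]$. A round has three steps.

1. The server broadcasts $\lceil q_0d\rceil$ bits. As in FedSGM, all clients hear the same message.
2. A uniformly random ordered sample of $m$ distinct clients is drawn publicly.
3. Each sampled client makes at most $E$ adaptive oracle calls and sends $\lceil qd\rceil$ bits.

The parties share random coins. Their memory, computation and encodings are unrestricted. After $T$ rounds the server outputs $\hat w\in\mathcal X$.

The output is an *$\epsilon$-solution* if $f(\hat w)-f(w^*)\le\epsilon$ and $g(\hat w)\le\epsilon$. A run is *$\epsilon$-safe* if $g\le\epsilon$ at every point given to any oracle.

## 3 AnchorSGM

We normalize $G=1$. For a sufficiently large absolute constant $C_0$, set

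$$\Lambda=C_0\log(N/\delta),\quad \eta=\epsilon/\Lambda,\quad \tau=\eta/D,\quad R=\lceil3/\tau\rceil,\quad L=\lceil\log_2N\rceil .$$

Let $M$ be the smallest power of two that is at least $\Lambda/\tau$. Let $E'$ be the largest power of two that is at most $\min\{E,M/4\}$. Set $I=M/E'$ and $\eta'=4\eta/I\le\eta$.

Fix an $(\eta/\sqrt M)$-net of the ball of radius $2D$ around $w_0$ that contains $w_0$. A net point can be named with $O(d\Lambda)$ bits.

### 3.1 Soft Switching with Momentum

The outer loop is an accelerated method for the maximum of the constraint and a rescaled objective. It blends two gradients through a trimmed hinge, as FedSGM does. The subroutine GRAD estimates the gradient of a smoothed version of $f$ or $g$.

**Algorithm 1: AnchorSGM**

For each phase $i=0,\dots,L-1$, set $t_0=iR$, $\lambda=2^i\epsilon/(4D)$ and $z_{t_0}=w_{t_0}$. Define

$$h^0=\lambda\big(f-f(w_{t_0})\big)+\epsilon/4,\qquad h^1=g.$$

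For $t=t_0,\dots,t_0+R-1$, with $k$ ranging over $\{0,1\}$:

1. Set $y_t=(1-\tau)w_t+\tau z_t$. Obtain estimates $v_t^k$ of $h^k(y_t)$ from Lemma 5. If $t=t_0$, reset $s_t=v_t$.
2. Set $\tilde\gamma^0=\lambda\,\mathrm{GRAD}(f,y_t)$ and $\tilde\gamma^1=\mathrm{GRAD}(g,y_t)$.
3. Set $\tilde s^k=(1-\tau)s_t^k+\tau(v_t^k+\langle\tilde\gamma^k,z_t-y_t\rangle)$ and $p_t=\Pi_{[0,1]}\big(\frac12+\frac{\tilde s^1-\tilde s^0}{2\eta}\big)$.
4. Repeat line 2 with fresh randomness to obtain $\hat\gamma^0,\hat\gamma^1$.
5. Set $z_{t+1}=\Pi_{\mathcal X}\big(z_t-\frac D{20}[(1-p_t)\hat\gamma^0+p_t\hat\gamma^1]\big)$ and $w_{t+1}=(1-\tau)w_t+\tau z_{t+1}$.
6. Set $s_{t+1}^k=(1-\tau)s_t^k+\tau(v_t^k+\langle\hat\gamma^k,z_{t+1}-y_t\rangle)$.

Output $w_{LR}$.

### 3.2 Anchored Broadcasts

The server does not transmit each inner iterate. It occasionally transmits a nearby net point, called an *anchor*. Between anchors it transmits only Gaussian perturbations of the iterate, coded relative to the anchor.

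**Algorithm 2: GRAD$(h,y)$, for $h\in\{f,g\}$**

Start from $x=y$. For each stage $M'=1,2,4,\dots,M$:

1. Set $I'=\min\{M',I\}$ and $b=M'/I'$. Broadcast the net point $\bar x$ nearest to $x$.
2. Repeat $I'$ times: compute $\hat\gamma=\mathrm{QUERY}(h,x,b)$ and set $x\leftarrow(I'x+y-\eta\hat\gamma)/(I'+1)$.

Return the average of the vectors $\hat\gamma$ from the last stage.

**QUERY$(h,x,b)$** proceeds as follows, using as many rounds as it needs.

1. The server broadcasts $b$ independent points with law $\mathcal N(x,(\eta^2/d)\mathrm{Id})$, using Lemma 3.
2. Each point is assigned to $\lceil1/q\rceil$ sampled clients, which run $E'$ local steps from it (Lemma 1).
3. Each of these clients sends $\lceil qd\rceil$ one-bit estimates of its result (Lemma 2). The server averages all the decoded vectors.

**Theorem 1 (Upper bound).** *Let Assumptions 1 and 2 hold, with $N\ge2$ and $\delta\in(0,1/2]$. For all $d,n,m,E,q,q_0$, AnchorSGM can be run in*

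$$T=\tilde O\left(\frac{N^2}{E}+\frac{N}{q_0}+\frac{N^2}{mq}+\frac{\sigma^2}{m\epsilon^2}\right)$$

*rounds. With probability at least $1-\delta$, the run is $\epsilon$-safe and the output is an $\epsilon$-solution.*

The proof is in Appendix B.1. We note three consequences.

**No local steps**, i.e., $E=m=q=1$ and $\sigma\le GD$. The usual $\tilde O(N^2)$ rounds suffice with $q_0=1/N$. The number of broadcast bits per coordinate can therefore *decrease* as the target accuracy improves.

**Exact feasibility.** Suppose $g(w_0)\le-\zeta$ for a known $\zeta>0$. Apply Theorem 1 to $g+\epsilon'$ with accuracy $\epsilon'=\zeta\epsilon/(\zeta+GD)$. Every evaluation then satisfies $g\le0$. The point $w^*+(\epsilon'/\zeta)(w_0-w^*)$ satisfies the tightened constraint, so the output is $\epsilon$-optimal for (1).

**Contractivity alone cannot give this rate.** The compressor that delivers its input with probability $q_0$, and zero otherwise, is contractive with accuracy $q_0$. Suppose it is the only downlink and no client is sampled twice. Then $T$ rounds contain about $E(1+q_0T)$ adaptive layers of oracle calls. For $E\ll N^2$, the first argument in Appendix B.2 forces $T=\Omega(N^2/(q_0E))$. Theorem 1 avoids this product by using the bit budget directly.

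**Principal theoretical hurdles.** A Gaussian point centered at $x$ costs about $d\|x-\bar x\|^2/\eta^2$ bits. Ordinary subgradient iterates move about $\eta$ per step, so coding them this way saves nothing. Algorithm 2 instead arranges that a stage with $M'$ Gaussian points stays within $\tilde O(\eta/\sqrt{M'})$ of its anchor. The whole stage then costs $\tilde O(d)$ bits, plus a logarithmic overhead per message. Acceleration reduces the number of stages to $\tilde O(N)$. The remaining task is to keep the accelerated trajectory feasible when the switching weight is estimated from samples.

## 4 Lower Bounds

**Theorem 2 (Arbitrary encodings).** *There are absolute constants $c,N_0>0$ with the following property. Fix $N\ge N_0$, $n\ge2$, the parameters $m,E,q,q_0,\sigma$, and*

$$T<c\left(\frac{N^2}{E}+\frac N{q_0}+\frac{\min\{N^2,\sqrt nN\}}{mq}+\frac{\min\{n,\sigma^2/\epsilon^2\}}m\right).$$

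*For all sufficiently large $d$, every $T$-round protocol has an instance, satisfying Assumptions 1 and 2, on which it returns an $\epsilon$-solution with probability less than $3/4$. Safety is not required. The second term is necessary even with an unlimited uplink, and the third even with an unlimited downlink.*

**Corollary 1.** *Let $N\ge N_0$ and $n\ge N^2+\sigma^2/\epsilon^2$. In the worst case over $d$, the number of rounds needed for success probability $3/4$ is*

$$\tilde\Theta\left(\frac{N^2}{E}+\frac{N}{q_0}+\frac{N^2}{mq}+\frac{\sigma^2}{m\epsilon^2}\right),$$

*whether or not $\epsilon$-safety is required.*

The two communication terms are the main part of Theorem 2. The hard instance gives each group of clients a random subspace. A protocol may send faint traces of many vectors at once, so its progress cannot be measured by counting revealed coordinates. We instead record all overlaps between queries and earlier answers in a triangular matrix. The bit budget splits this matrix into few time blocks, and a conservation inequality shows that each block makes bounded progress.

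**Remark 1 (Smooth problems).** The construction also applies to $L_0$-smooth, $\mu$-strongly convex local objectives. If $\kappa=L_0/\mu$ is at least a large constant times $n$, then halving the initial gap takes $\Omega(d\sqrt{n\kappa})$ uplink bits. Here too, $d$ must be sufficiently large relative to $n$, $\kappa$ and the number of oracle calls. Up to logarithms, this matches the total uplink cost of ADIANA as analyzed by He et al. (2023). The proof is in Appendix B.3.

## 5 Conclusion, Limitations, and Future Works

With many clients and in high dimension, the costs of local computation, the downlink, the uplink and constraint estimation add. Partial participation scales only the last two. Keeping every evaluation safe costs at most logarithmic factors.

The results have four limitations.

- For $n<N^2+\sigma^2/\epsilon^2$, both theorems hold but need not match.
- The lower bound takes $d$ large compared with the total number of oracle calls. It does not cover clients that know their functions completely.
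- The encoder of Lemma 3 can take time exponential in the message length.
- Oracle calls may lie outside $\mathcal X$, by at most $\epsilon/G$ on a successful run.

A matching safe method for small $n$ is the natural next question.

# Appendix

## A Lemmas

### A.1 Lemmas for the Upper Bound

Constants in $O(\cdot)$ are absolute and independent of $C_0$. An event is *likely* if it fails with probability $O(e^{-\Lambda})$. We use $(N\Lambda)^{O(1)}$ likely events, so for large $C_0$ they all hold with probability at least $1-\delta$.

We analyze the *ideal run*, in which QUERY delivers exactly Gaussian points. Appendix B.1 couples the actual protocol to it.

**Envelopes.** Let $\mathcal M_\eta h(x)=\min_u\{h(u)+\|u-x\|^2/(2\eta)\}$. If $h$ is convex and 1-Lipschitz, then $\mathcal M_\eta h$ is convex, 1-Lipschitz and $1/\eta$-smooth, and it lies between $h-\eta/2$ and $h$. The operator $\mathcal M_\eta$ is monotone. It maps an affine function $\ell$ of slope $\gamma$ to $\ell-\eta\|\gamma\|^2/2$.

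For $h\in\{f,g\}$ and a standard Gaussian vector $Z$, define

$$F_h(x)=\mathbb E\,\frac1n\sum_j\mathcal M_{\eta'}h_j\big(x+\eta Z/\sqrt d\big),\qquad H_h=\mathcal M_\eta F_h .$$

Both are convex and 1-Lipschitz. The function $F_h$ is $1/\eta'$-smooth, $H_h$ is $1/\eta$-smooth, and $|H_h-h|\le\eta$.

Call $\gamma$ an *$\alpha$-subgradient* of $\varphi$ at $y$ if $\ell(x):=\varphi(y)-\alpha+\langle\gamma,x-y\rangle\le\varphi(x)$ for all $x$. If $\varphi$ is $1/\eta$-smooth, then $\varphi-\ell$ is nonnegative and $1/\eta$-smooth, which gives

$$\|\gamma-\nabla\varphi(y)\|^2\le\frac{2\alpha}\eta,\qquad \varphi(x)\le\ell(x)+2\alpha+\frac{\|x-y\|^2}\eta.\tag{2}$$

**Noise.** Call $\xi$ a *$b$-noise* if, given the past, it is a sum of martingale differences with deterministic norm bounds whose squares sum to $O(1/b)$. An average of $I$ successive $b$-noises is an $Ib$-noise.

If those squares sum to $S$, then $\mathbb P(\|\xi\|\ge r)\le2e^{-r^2/(2S)}$ (Pinelis, 1994, Theorem 3.5). Hence $\|\xi\|^2=O(\Lambda/b)$ is likely.

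Now take successive $b$-noises $\xi_i$, vectors $u_i$ determined before $\xi_i$, and a fixed $\theta>0$. By Hoeffding's lemma and Markov's inequality, it is likely that

$$\sum_i\langle\xi_i,u_i\rangle\le\frac\Lambda\theta+O\Big(\frac\theta b\Big)\sum_i\|u_i\|^2.\tag{3}$$

**Lemma 1 (Local steps).** *Given a point $y$, let client $j$ set $u_1=y$ and, for $i=1,\dots,E'$,*

$$\gamma_i\in\partial h_j(u_i),\qquad\bar\gamma_i=\frac2{i(i+1)}\sum_{l\le i}l\gamma_l,\qquad u_{i+1}=y-\eta'\bar\gamma_i .$$

*All its queries lie within $\eta'$ of $y$. Its result $\bar\gamma_{E'}$ has norm at most one and is a $(64\eta/M)$-subgradient of $\mathcal M_{\eta'}h_j$ at $y$.*

*Proof.* The norm bounds are immediate. Let

$$\phi_i(u)=h_j(u_i)+\langle\gamma_i,u-u_i\rangle+\|u-y\|^2/(2\eta').$$

The point $u_{i+1}$ minimizes $\sum_{l\le i}l\phi_l$. By induction, $\sum_i i\phi_i(u_{i+1})\le\min_u\sum_i i\phi_i(u)$.

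We have $\phi_i(u_i)\ge\mathcal M_{\eta'}h_j(y)$ and $\|u_{i+1}-u_i\|\le4\eta'/(i+1)$. Also, $\phi_i$ is 2-Lipschitz within distance $\eta'$ of $y$. The weighted average of the $\phi_i$ therefore has minimum at least $\mathcal M_{\eta'}h_j(y)-16\eta'/E'$.

Let $\ell\le h_j$ be the weighted average of the linearizations. That minimum equals $\mathcal M_{\eta'}\ell(y)$, and $\mathcal M_{\eta'}\ell$ is an affine minorant of $\mathcal M_{\eta'}h_j$ with slope $\bar\gamma_{E'}$. Finally, $16\eta'/E'=64\eta/M$. ∎

**Lemma 2 (Uplink).** *The replies can be encoded so that $\mathrm{QUERY}(h,x,b)=\gamma(x)+\xi$. Here $\xi$ is a $b$-noise, $\|\gamma(x)\|\le1$, and $\gamma(x)$ is a $(64\eta/M)$-subgradient of $F_h$ at $x$.*

*Proof.* Let $\|v\|\le1$. The client draws $\hat v=\pm v/\|v\|$ with probabilities $(1\pm\|v\|)/2$, using any direction if $v=0$. For a public uniform unit vector $a$, it sends $\operatorname{sign}\langle a,\hat v\rangle$. The server multiplies this bit by $a/c_d$, where $c_d=\mathbb E|a_1|\ge\sqrt{2/(\pi d)}$. The decoded vector has mean $v$ and lies within $3\sqrt d$ of $v$. Every bit uses fresh coins.

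Let $\gamma(x)$ be the mean of the output. Averaging Lemma 1 over the client and the Gaussian point gives its stated properties.

For the noise, use the Doob martingale that reveals the randomness in three groups.

- The $b$ Gaussian points each contribute an increment of norm at most $2/b$.
- The $b'=b\lceil1/q\rceil$ client identities each contribute at most $4/b'$. Indeed, two choices for one slot can be coupled by a transposition that changes at most one later slot.
- The $b''\ge bd$ decoded vectors each contribute at most $3\sqrt d/b''$.

The squares of these bounds sum to at most $29/b$. ∎

**Lemma 3 (Downlink).** *Suppose $\bar x$ and a bound $K\ge bd\|x-\bar x\|^2/\eta^2$ are public. With $O(K+\Lambda)$ bits, the server can deliver $b$ points whose joint law is within total variation $2e^{-\Lambda}$ of $\mathcal N(x,(\eta^2/d)\mathrm{Id})^{\otimes b}$.*

*Proof.* Let $\rho$ be the density of the target law relative to the same law centered at $\bar x$. Under the latter law, $\mathbb E\rho=1$ and $\mathbb E\rho^2\le e^K$. Set $A=e^{K+\Lambda}$.

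The server scans public independent samples from the law centered at $\bar x$. It accepts each with probability $\min\{1,\rho/A\}$ and sends the index of the first accepted sample. We have

$$\mathbb E\min\{\rho,A\}\ge1-\mathbb E\rho^2/A\ge1-e^{-\Lambda}.$$

Both the target density and the density of the accepted sample dominate $\min\{\rho,A\}$. They are therefore within total variation $e^{-\Lambda}$. Each trial succeeds with probability at least $1/(2A)$, so the index exceeds $\lceil2A\Lambda\rceil$ with probability at most $e^{-\Lambda}$. ∎

**Lemma 4 (Gradient subroutine).** *GRAD$(h,y)$ returns $\gamma+\xi$, where $\xi$ is an $M$-noise. Let $x^*=y-\eta\nabla H_h(y)$. On likely events:*

1. *every iterate of stage $M'$ satisfies $\|x-x^*\|^2=O(\Lambda\eta^2/M')$;*
2. *$\|\xi\|^2=O(\tau)$, and $\gamma$ is an $O(\tau\eta)$-subgradient of $H_h$ at $y$.*

*Proof.* Write $F=F_h$ and $\alpha=64\eta/M$. The point $x^*$ is the proximal point of $F$ at $y$, so $\gamma^*:=\nabla F(x^*)=\nabla H_h(y)$.

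Fix a stage, and set $s=\eta/I'$ and $\varrho=\Lambda\eta^2/M'$. Let $x_i$ be its iterates, let $e_i=x_i-x^*$, and let $\gamma_i+\xi_i$ be the replies described in Lemma 2. The update is

$$(1+1/I')\,e_{i+1}=e_i-s(\gamma_i-\gamma^*+\xi_i).\tag{4}$$

Let $\beta_i\ge0$ be the gap at $x^*$ between $F$ and its minorant $F(x_i)-\alpha+\langle\gamma_i,\cdot-x_i\rangle$. Convexity and (2) give

$$\beta_i\le\alpha+\langle\gamma_i-\gamma^*,e_i\rangle,\qquad\|\gamma_i-\gamma^*\|^2\le2\beta_i/\eta'.$$

If $I'=I$, then $s=\eta'/4$, so $2s^2\|\gamma_i-\gamma^*\|^2\le s\beta_i$. Otherwise $I'=M'$, and the same quantity is at most $8s^2=O(\varrho/I')$. Also $s\alpha=O(\varrho/I')$, and $s^2\|\xi_i\|^2=O(\varrho/I')$ is likely.

Squaring (4) and writing $\omega=(1+1/I')^{-2}$ therefore gives

$$\|e_{i+1}\|^2\le\omega\big[\|e_i\|^2-s\beta_i+O(\varrho/I')-2s\langle\xi_i,e_i\rangle\big].$$

Note that $1/8\le\omega^{I'}\le1/4$. Unroll the recursion and apply (3), with $\theta$ a small constant times $M'/\eta^2$. Since $s^2I'/b=\eta^2/M'$, there is an absolute $C\ge1$ such that, for all $t\le I'$,

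$$\|e_t\|^2+\frac s8\sum_{i<t}\beta_i\le\omega^t\|e_0\|^2+C\varrho+\frac1{16}\max_{i<t}\|e_i\|^2.\tag{5}$$

Suppose $\|e_0\|^2\le8C\varrho$. Induction in (5) gives $\|e_t\|^2\le16C\varrho$ throughout the stage, and $\|e_{I'}\|^2\le4C\varrho$. This is the hypothesis for the next stage, where $\varrho$ is halved. The first stage starts with $\|e_0\|\le\eta$, so part 1 follows.

In the last stage, let $\gamma,\xi,\bar\beta$ be the averages of $\gamma_i,\xi_i,\beta_i$. Here $\varrho\le\tau\eta^2$, so (5) gives $\bar\beta=O(\tau\eta)$. Summing (4) gives

$$\eta(\gamma+\xi-\gamma^*)=e_0-e_I-\frac1I\sum_{i=1}^Ie_i .$$

Since $\xi$ is an $M$-noise, $\|\xi\|^2=O(\tau)$ is likely. Hence $\|\gamma-\gamma^*\|^2=O(\tau)$.

The function $\ell=F(x^*)-\bar\beta+\langle\gamma,\cdot-x^*\rangle$ minorizes $F$. Thus $\mathcal M_\eta\ell$ is an affine minorant of $H_h$ with slope $\gamma$. Because $H_h(y)=F(x^*)+\eta\|\gamma^*\|^2/2$, its gap at $y$ is $\bar\beta+\eta\|\gamma-\gamma^*\|^2/2=O(\tau\eta)$. ∎

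**Lemma 5 (Function values).** *On likely events, the server can estimate $f(y_t)-f(w_0)$ and $g(y_t)$ within $O(\eta)$ for all $t$. This takes $\lceil\Lambda\sigma^2/\eta^2\rceil$ one-bit replies once. Each step then takes one broadcast net point and $2\lceil\Lambda LR\rceil$ one-bit replies.*

*Proof.* To estimate $g(w_0)$, each client rounds $g_j(w_0)$ to $\pm\sigma$ without bias, and the server averages the results.

Let $\bar y_t$ be the net point nearest to $y_t$, so that $\bar y_0=w_0$. Consecutive points $y_t$ differ by at most $2\tau D=2\eta$, including across phases. Hence $u=\bar y_t-\bar y_{t-1}$ has norm at most $4\eta$.

A client draws $U$ uniformly from $[0,1]$ and computes $\langle\nabla h_j(\bar y_{t-1}+Uu),u\rangle$, where $\nabla h_j$ is the oracle's subgradient. It rounds this number to $\pm4\eta$ without bias. The mean over $U$ and $j$ is $h(\bar y_t)-h(\bar y_{t-1})$. The server sums the batch averages over time.

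As in Lemma 2, the error of each average is $\eta$ times a $\Lambda LR$-noise. There are at most $LR$ steps, so each partial sum of errors is likely $O(\eta)$. The same argument covers the estimate of $g(w_0)$. ∎

Since $\lambda\le1$ and $y_{t_0}=w_{t_0}$, these estimates give $v_t^k=h^k(y_t)+O(\eta)$.

**Lemma 6 (One phase).** *Let $\Phi=\max\{h^0,h^1\}$, and let $u\in\mathcal X$ be determined at the start of the phase. On likely events, for all $0\le r\le R$,*

$$\Phi(w_{t_0+r})\le(1-\tau)^r\Phi(w_{t_0})+\big(1-(1-\tau)^r\big)\Phi(u)+O(\eta).$$

*Proof.* Let $H^0=\lambda(H_f-f(w_{t_0}))+\epsilon/4$ and $H^1=H_g$. These functions are 1-Lipschitz, $1/\eta$-smooth, and within $\eta$ of $h^0,h^1$.

Write $\hat\gamma^k=\gamma^k+\xi^k$ as in Lemma 4. By (2), both $\hat\gamma^k$ and $\tilde\gamma^k$ are within $O(\sqrt\tau)$ of $\nabla H^k(y_t)$. In particular, $\|\hat\gamma^k\|\le2$ for large $C_0$. A superscript $p$ will denote the average over $k$ with weights $(1-p_t,p_t)$. Put

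$$d_t=\|w_{t+1}-y_t\|=\tau\|z_{t+1}-z_t\|,\qquad V_t=\frac{10\tau}D\|z_t-u\|^2\in[0,10\eta].$$

*Switching.* Define

$$\Psi_p(s)=(1-p)s^0+ps^1+\eta p(1-p),\qquad\Psi=\max_{p\in[0,1]}\Psi_p .$$

Then $\max_ks^k\le\Psi(s)\le\max_ks^k+\eta/4$. The weight $p_t$ maximizes $\Psi_p(\tilde s)$, and $\Psi_p$ is $2\eta$-strongly concave in $p$. Hence

$$\Psi(s)\le\Psi_{p_t}(s)+\|s-\tilde s\|_\infty^2/\eta\quad\text{for every }s.$$

Lines 3 and 6 give $\|s_{t+1}-\tilde s\|_\infty\le O(\eta\sqrt\tau)+2d_t$. Since $\Psi_{p_t}$ is affine,

$$\Psi(s_{t+1})\le(1-\tau)\Psi(s_t)+\tau\big(v_t^p+\langle\hat\gamma^p,z_{t+1}-y_t\rangle\big)+\frac{8d_t^2}\eta+O(\tau\eta).\tag{6}$$

*Descent.* Optimality of the projection in line 5 gives $\tau\langle\hat\gamma^p,z_{t+1}-u\rangle\le V_t-V_{t+1}-10d_t^2/\eta$. The subgradient property gives $v_t^p+\langle\gamma^p,u-y_t\rangle\le\Phi(u)+O(\eta)$. Together,

$$\tau\big(v_t^p+\langle\hat\gamma^p,z_{t+1}-y_t\rangle\big)\le\tau\Phi(u)+V_t-V_{t+1}-\frac{10d_t^2}\eta+\tau\langle\xi^p,u-y_t\rangle+O(\tau\eta).\tag{7}$$

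*Tracking.* Let $\ell$ be the minorant of $H^k$ with slope $\gamma^k$. By (2),

$$H^k(w_{t+1})\le(1-\tau)H^k(w_t)+\tau\ell(z_{t+1})+d_t^2/\eta+O(\tau\eta).$$

Here $\ell(z_{t+1})\le v_t^k+\langle\hat\gamma^k-\xi^k,z_{t+1}-y_t\rangle+O(\eta)$. Moreover, $\tau|\langle\xi^k,z_{t+1}-z_t\rangle|\le d_t^2/\eta+O(\tau\eta)$. Subtracting line 6 gives

$$H^k(w_{t+1})-s_{t+1}^k\le(1-\tau)\big(H^k(w_t)-s_t^k\big)+\frac{2d_t^2}\eta-\tau\langle\xi^k,z_t-y_t\rangle+O(\tau\eta).\tag{8}$$

*Conclusion.* Let $U_t^k=\Psi(s_t)+H^k(w_t)-s_t^k+V_t$. When (6)–(8) are combined, the terms in $d_t^2$ cancel. Since $\tau V_t=O(\tau\eta)$,

$$U_{t+1}^k\le(1-\tau)U_t^k+\tau\Phi(u)+O(\tau\eta)+\tau\big[\langle\xi^p,u-y_t\rangle-\langle\xi^k,z_t-y_t\rangle\big].$$

The quantities $p_t,y_t,z_t$ are fixed before line 4, so (3) applies. After unrolling, the noise terms total $O(\tau D\sqrt{R\Lambda/M})=O(\eta)$. Finally, $U_{t_0}^k\le\Phi(w_{t_0})+O(\eta)$ and $U_t^k\ge h^k(w_t)-\eta$. ∎

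### A.2 Lemmas for the Lower Bound

Notation in this subsection is independent of A.1. Fix integers $\nu\ge2$ and $k\ge1$, and a unit vector $v_0$. Let $P_1,\dots,P_\nu$ be independent, uniformly random orthogonal projectors of rank $\lfloor d/\nu\rfloor$.

Party $j$ accesses $P_j$ only through matrix-vector products. We consider deterministic protocols that make a bounded number of products, in a fixed order of parties, as $d\to\infty$. For random quantities, $o(1)$ denotes convergence to zero in probability.

Number the products in time order, and let $I_j$ contain those of party $j$. That party maintains a $P_j$-invariant subspace $S_j$ on which it knows $P_j$, initially $\{0\}$.

For $i\in I_j$, let $a_i$ be the normalized component of the query orthogonal to $S_j$. If that component is zero, choose a unit vector of $S_j^\perp$ by a fixed rule. Write

$$P_ja_i=\rho_ia_i+\sqrt{\rho_i(1-\rho_i)}\,z_i,$$

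where $z_i$ is a unit vector orthogonal to $S_j$ and $a_i$. Then add $a_i,z_i$ to $S_j$. On the plane they span, $P_j$ is the projector onto $\sqrt{\rho_i}\,a_i+\sqrt{1-\rho_i}\,z_i$.

Condition on all earlier answers and on the other parties' projectors. By rotation invariance, the restriction of $P_j$ to the unexplored space is still uniform among projectors of its rank. Consequently $\rho_i=1/\nu+o(1)$, and $z_i$ is conditionally uniform on the unit sphere of a subspace of dimension $d-O(1)$.

In particular, $z_i$ has inner product $o(1)$ with every unit vector determined earlier. Also, for bounded $w\in S_j$,

$$\|P_jw\|^2=\frac1\nu\sum_{i\in I_j}\Big(\langle a_i,w\rangle+\sqrt{\nu-1}\,\langle z_i,w\rangle\Big)^2+o(1).\tag{9}$$

**Lemma 7 (A good point exists).** *For every fixed integer $K\ge1$, there is a random vector $w^\circ$ such that, up to $o(1)$,*

$$\|w^\circ\|\le\sqrt K,\qquad\langle v_0,w^\circ\rangle\ge1/\sqrt2,\qquad\|P_jw^\circ\|\le1/\sqrt{\nu K}\quad\text{for all }j.$$

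*Proof.* For $t=0,\dots,K-1$, let every party query $v_t$, producing $a_{j,t}$ and $z_{j,t}$. Set $v_{t+1}=\nu^{-1/2}\sum_jz_{j,t}$.

The $v_t$ are asymptotically orthonormal. We have $a_{j,0}=v_0$, and for $t\ge1$,

$$a_{j,t}=(\nu-1)^{-1/2}\sum_{j'\ne j}z_{j',t-1}+o(1).$$

Take

$$w^\circ=\sqrt{1-1/\nu}\;v_0+\sum_{t=1}^{K-1}(-1)^t(1-t/K)\,v_t.$$

Each of the $K$ brackets in (9) equals $\pm\sqrt{1-1/\nu}/K+o(1)$. The three bounds follow. ∎

**Lemma 8 (Counting).** *Fix $\beta>0$ and a family of at most $2^{\beta d}$ tuples $(\Theta_i)_i$ of projectors, all of rank $o(d)$. With probability $1-o(1)$, every tuple satisfies $\sum_i\|\Theta_iz_i\|^2\le3\beta$. If the sum is restricted to $I_j$, the family may depend on the projectors other than $P_j$.*

*Proof.* Let $z$ be uniform on the unit sphere of a $d'$-dimensional subspace, and let $Z$ be a standard Gaussian in that subspace. Jensen's inequality over the length of $Z$ gives

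$$\mathbb Ee^{d'\|\Theta z\|^2/4}\le\mathbb Ee^{\|\Theta Z\|^2/4}\le2^{\operatorname{rank}(\Theta)/2}.$$

Apply this conditionally to each $z_i$ in turn. A fixed tuple violates the bound with probability at most $e^{o(d)-3\beta d/4}$. Since $e^{3/4}>2$, a union bound finishes the proof. ∎

**Lemma 9 (What a bit budget permits).** *Let $\beta=(\nu-1)k$. Suppose that either*

- *(U) the parties send at most $\beta d$ bits in total, or*
- *(D) $\nu=2$ and the server broadcasts at most $\beta d$ bits in total.*

*Then every bounded output $w$ of the server satisfies*

$$\langle v_0,w\rangle\le33\sqrt{k\nu}\cdot\frac1\nu\sum_j\|P_jw\|+o(1).$$

*Proof.* Have each party query $v_0$ before the protocol starts and $w$ after it ends. Then $a_1=\dots=a_\nu=v_0$, and $w\in S_j$ for every $j$.

**Step 1: the communicated parts of the answers.** We construct vectors $\bar z_l$, of norm at most one, with the following properties.

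1. $\langle a_i,z_l-\bar z_l\rangle=o(1)$ when $i,l$ belong to different parties.
2. If $\nu\ge3$, then $\langle\bar z_l,\bar z_{l'}\rangle=o(1)$ when $l,l'$ belong to different parties.
3. $\sum_l\|\bar z_l\|^2\le6\beta+2+o(1)$.

*Case (D).* Let $\bar z_l$ be the projection of $z_l$ onto the span of the other party's vectors $a_i$. Property 1 is exact, and property 2 is vacuous.

Except for its final one, a party's vectors $a_i$ are determined by its own projector and the broadcast transcript. By Lemma 8, they contribute at most $3\beta$ to the sum in property 3. The final vector contributes at most $1+o(1)$, because the $z_l$ are asymptotically orthonormal. There are two parties, so property 3 follows.

*Case (U).* Let $\mathsf T$ be the uplink transcript. It determines the broadcasts and $w$. The event that $\mathsf T$ takes a given value is an intersection of events that each involve one $P_j$. So the projectors remain independent given $\mathsf T$, and party $j$'s vectors are functions of $(\mathsf T,P_j)$.

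Define

$$\Sigma_j=\sum_{l\in I_j}\mathbb E[z_lz_l^\top\mid\mathsf T].$$

Let $\Theta_j$ project onto the eigenspaces of $\Sigma_j$ with eigenvalue at least $d^{-1/4}$. Its rank is $O(d^{1/4})$. Set $\bar z_l=\Theta_jz_l$ for $l\in I_j$.

For $l\in I_j$ and $i\notin I_j$, conditional independence gives $\mathbb E\langle a_i,z_l-\bar z_l\rangle^2\le d^{-1/4}$. This proves property 1. For $j\ne j'$, it also gives

$$\mathbb E\|\Theta_j\Theta_{j'}\|_F^2\le\sqrt d\;\mathbb E\operatorname{tr}(\Sigma_j\Sigma_{j'})=\sqrt d\sum_{l\in I_j,\ l'\in I_{j'}}\mathbb E\langle z_l,z_{l'}\rangle^2=O(d^{-1/2}).$$

This proves property 2. The $\Theta_j$ depend only on $\mathsf T$, so Lemma 8 proves property 3.

**Step 2: passing to the limit.** Suppose the conclusion fails by a fixed amount, with probability bounded away from zero, along a sequence $d\to\infty$. For each such $d$, choose a failing outcome on which all the preceding estimates hold with vanishing errors.

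Along a subsequence, the sets $I_j$ are constant and the Gram matrix of the vectors $w,a_i,z_i,\bar z_i$ converges. Realize the limit in a fixed Euclidean space. It suffices to prove the inequality there, with all $o(1)$ terms equal to zero and with $\|P_jw\|$ defined by (9).

Set $W_{il}=-\langle a_i,z_l\rangle/\sqrt{\nu-1}$. This matrix is strictly lower triangular, and its first $\nu$ rows vanish. Also $W_{il}=0$ when $i,l$ belong to the same party.

Write $x^{(j)}$ for the restriction of $x$ to $I_j$. All the $z_l$ are orthonormal, and so are the $a_i$ of any one party. Bessel's inequality therefore gives

$$\|(Wx)^{(j)}\|^2\le\frac{\|x\|^2-\|x^{(j)}\|^2}{\nu-1},\qquad\text{and hence}\qquad\|W\|\le1.\tag{10}$$

Repeat this calculation with $\bar z_l$ in place of $z_l$. Properties 1 and 2, followed by Cauchy–Schwarz, give

$$\|Wx\|^2\le\sum_j\Big\|\sum_{l\in I_j}x_l\bar z_l\Big\|^2\le\max_j\|x^{(j)}\|^2\sum_{l:\,x_l\ne0}\|\bar z_l\|^2.\tag{11}$$

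**Step 3: time blocks.** Split the indices after the first $\nu$ into consecutive blocks. Close a block as soon as its sum of $\|\bar z_l\|^2$ exceeds $(\nu-1)/4$. By property 3, there are at most $1+4(6\beta+2)/(\nu-1)\le33k$ blocks.

Let $W_J$ be the diagonal submatrix of a block $J$. Its last column is zero. For a unit vector $x'$, apply (11) to $W_Jx'$ with its last coordinate set to zero. By (10), each party's part of this vector has squared norm at most $1/(\nu-1)$. Thus $\|W_J^2\|\le1/2$, and

$$\|(\mathrm{Id}-W_J)^{-1}\|=\|(\mathrm{Id}+W_J)(\mathrm{Id}-W_J^2)^{-1}\|\le4.\tag{12}$$

**Step 4: conservation.** Let $e$ equal $\nu^{-1/2}$ on the first $\nu$ indices and zero elsewhere. Let $\phi$ solve $\phi=e+W\phi$.

Fix a block $J$, and let $A$ be the set of earlier indices. A subscript $A$ denotes restriction to $A$, padded with zeros. Triangularity gives $\phi_A=e+(W\phi_A)_A$, and these two terms are orthogonal. Since $\|W\|\le1$,

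$$\|(W\phi_A)_J\|^2\le\|\phi_A\|^2-\|(W\phi_A)_A\|^2=1.$$

Now $\phi_J=(W\phi_A)_J+W_J\phi_J$, so (12) gives $\|\phi_J\|\le4$. Summing over the blocks gives $\|\phi\|^2\le1+528k$. By (10),

$$\|\phi^{(j)}\|^2\le\frac1\nu+\frac{\|\phi\|^2}{\nu-1}\le\frac{1060k}\nu\quad\text{for every }j.\tag{13}$$

**Step 5: the output.** Let $\pi_i=\langle a_i,w\rangle$. Fix $l$, and expand $w$ in the basis $\{a_i,z_i\}$ of each of the $\nu-1$ parties that do not own $l$. Averaging these expansions gives

$$\sqrt{\nu-1}\,\langle z_l,w\rangle=-(W^\top\pi)_l .$$

By (9), the vector $r=\nu^{-1/2}(\mathrm{Id}-W^\top)\pi$ therefore satisfies $\|r^{(j)}\|=\|P_jw\|$. Finally, (13) gives

$$\langle v_0,w\rangle=\nu^{-1/2}\langle e,\pi\rangle=\langle\phi,r\rangle\le33\sqrt{k/\nu}\,\sum_j\|P_jw\|.\qquad∎$$

## B Proofs of Theorems

### B.1 Proof of Theorem 1

Work first in the ideal run, on the intersection of the likely events.

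**Safety.** Lemma 6 with $u=w_{t_0}$ gives

$$g(w_t)\le\max\{\epsilon/4,\,g(w_{t_0})\}+O(\eta)$$

throughout a phase. Over all phases, $g(w_t)\le\epsilon/4+O(L\eta)\le\epsilon/2$ for large $C_0$.

Each Gaussian perturbation likely has norm $O(\eta\sqrt\Lambda)$. By Lemmas 1, 4 and 5, every oracle call then lies within $O(\eta\sqrt\Lambda)\le\epsilon/2$ of some $w_t$. The run is therefore $\epsilon$-safe.

**Optimality.** Let $\Delta$ and $\Delta'$ be the values of $f-f(w^*)$ at the start and end of phase $i$. Assume $\Delta\le2^{-i}D$, which holds for $i=0$. Then $\lambda\Delta\le\epsilon/4$, so $\Phi(w^*)=\epsilon/4-\lambda\Delta$. Also $\Phi(w_{t_0})\le\epsilon/2$.

Apply Lemma 6 with $u=w^*$, and put $\theta=(1-\tau)^R\le1/8$. This gives

$$\lambda(\Delta'-\Delta)+\frac\epsilon4\le\frac{\theta\epsilon}2+(1-\theta)\Big(\frac\epsilon4-\lambda\Delta\Big)+O(\eta).$$

Hence $\lambda\Delta'\le\theta\epsilon/2+O(\eta)\le\epsilon/8$, that is, $\Delta'\le2^{-i-1}D$. After $L$ phases the gap is at most $\epsilon$.

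**Implementation.** By Lemma 4, every iterate of stage $M'$ satisfies $\|x-\bar x\|^2=O(\Lambda\eta^2/M')$. Lemma 3 therefore applies with the public bound $K=O(d\Lambda/I')$.

If this bound or the encoding ever fails, the server sends an arbitrary message of the scheduled length. While the bound holds, each call to QUERY can be coupled to its ideal version except with probability $2e^{-\Lambda}$. We include these couplings among the likely events.

**Rounds.** A stage broadcasts $O(d\Lambda+I'\Lambda)$ bits and contacts $O(M'/q)$ clients, in $O(I')$ sequential exchanges. It therefore takes

$$O\Big(\frac\Lambda{q_0}+I\Lambda+\frac{M}{mq}\Big)$$

rounds. There are $4LR(1+\log_2M)=\tilde O(N)$ stages. Moreover, $M=\tilde O(N)$ and $I=\tilde O(1+N/E)$. Lemma 5 adds $\tilde O(N/q_0+N^2/m+\sigma^2/(m\epsilon^2))$ rounds. Summing gives the theorem. ∎

### B.2 Proof of Theorem 2

By scaling, take $G=1$, $\mathcal X$ the unit ball, $w_0=0$ and $\epsilon=2/N$. It suffices to rule out $T$ below a small constant times the largest of the four terms.

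The first three constructions use $g_j\equiv0$ and random objectives. By averaging, we may fix the protocol's coins and client samples. We pad each participation to exactly $E$ calls. The total $mET$ stays bounded as $d\to\infty$.

**Local steps.** This is the argument of Nemirovski (1994). Let $J=ET+1$, and draw independent uniform unit vectors $u_1,\dots,u_J$. Give every client

$$f(w)=\max_{i\le J}\big\{\langle u_i,w\rangle-i/(2J^{3/2})\big\},$$

with the oracle returning a maximizing $u_i$ as the subgradient.

The calls form $ET$ adaptive layers. Consider the run in which layer $t$ is answered using only the first $t$ pieces. Its queries in layer $t$ are independent of $u_t,\dots,u_J$, so they have inner product $o(1)$ with these vectors. With probability $1-o(1)$, this run therefore coincides with the true one.

Its output is independent of $u_J$, so $f(\hat w)\ge-1/(2\sqrt J)-o(1)$. On the other hand, normalizing $-\sum_iu_i$ shows that $\min_{\mathcal X}f\le-1/\sqrt J+o(1)$. Success thus requires $ET+1\ge N^2/16$.

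**Communication.** Form $\nu\le n$ groups of $\lfloor n/\nu\rfloor$ clients. They contain at least half of the clients, and the remaining clients receive the zero function. Give every client in group $j$ the 1-Lipschitz convex function

$$\frac12\Big(\|P_jw\|-\frac{\langle v_0,w\rangle}{33\sqrt{k\nu}}\Big).$$

One product with $P_j$ answers an oracle call, so each group acts as a party in the sense of A.2.

Under either hypothesis of Lemma 9, the output satisfies $f(\hat w)\ge-o(1)$. Now apply Lemma 7 with $K=10^4k$ and evaluate $f$ at $w^\circ/\sqrt K$. This gives

$$\min_{\mathcal X}f\le\frac1{400k\sqrt\nu}\Big(\frac1{100}-\frac1{33\sqrt2}\Big)+o(1)\le-\frac1{40000\,k\sqrt\nu}+o(1).$$

Put $c_1=10^{-5}$. Whenever $k\sqrt\nu\le c_1N$, the protocol therefore fails with probability $1-o(1)$. We make two choices of parameters.

- Take $\nu=2$ and $k=\lfloor c_1N/\sqrt2\rfloor$. By (D), success requires $T\lceil q_0d\rceil>kd=\Omega(dN)$.
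- Take $\nu=\min\{n,\lfloor c_1^2N^2\rfloor\}$ and $k=\lfloor c_1N/\sqrt\nu\rfloor$. By (U), success requires $Tm\lceil qd\rceil>(\nu-1)kd=\Omega(d\min\{N^2,\sqrt nN\})$.

Neither case restricts communication in the opposite direction.

**Constraint values.** Let $\sigma'=\min\{\sigma,\epsilon\sqrt{n/20}\}$. If $\sigma'<16\epsilon$, the fourth term is bounded by a constant and is dominated by the second.

Otherwise, let $w^{(1)}$ denote the first coordinate, and set

$$f_j(w)=-w^{(1)},\qquad g_j(w)=w^{(1)}+b_j.$$

The $b_j\in\{\pm\sigma'\}$ are independent, with a common mean that is either $-2\epsilon$ or $-8\epsilon$. By Chebyshev's inequality, their average $\bar b$ is within $\epsilon$ of that mean with probability at least $0.95$.

On this event Assumption 2 holds, and every $\epsilon$-solution satisfies $|\hat w^{(1)}+\bar b|\le\epsilon$. A protocol with success probability $3/4$ thus identifies the mean with probability at least $0.7$. It sees at most $mT$ of the $b_j$, and each contributes Kullback–Leibler divergence $O(\epsilon^2/\sigma'^2)$. Pinsker's inequality gives $mT=\Omega(\sigma'^2/\epsilon^2)$. ∎

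### B.3 Proof of Remark 1

Take $\nu=n$, $K=10^4k$ and $\mu=1/(nK^2)$. On $\mathbb R^d$, let

$$f_j(w)=\tfrac12\|P_jw\|^2+\tfrac\mu2\|w\|^2-\langle v_0,w\rangle .$$

The condition number is $1+nK^2$. Choose the largest $k$ for which this is at most $\kappa$.

Any point with $f(w)\le f(0)=0$ has norm at most $2/\mu$, so we may assume the output is bounded. With at most $(n-1)kd$ uplink bits, Lemma 9 gives $f(\hat w)\ge-33^2kn/2-o(1)$. Minimizing along the line through $w^\circ$ gives $\min f\le-1250kn+o(1)$. Since $33^2/2<625$, halving the initial gap requires more than $(n-1)kd=\Omega(d\sqrt{n\kappa})$ bits. ∎

## C Related Works

**Local steps and compression.** For uncompressed non-smooth problems, the order $N$ of the round complexity goes back to Arjevani and Shamir (2015) and Woodworth et al. (2018). Woodworth and Srebro (2016) identify the order $\sqrt nN$ for component oracle calls. These bounds do not account for the number of bits in a message. Acceleration of inexact Moreau envelopes appears in Thekumparampil et al. (2020) and, for federated learning, in Palenzuela et al. (2025). Sokolov and Richtárik (2024) study non-smooth downlink compression. Condat et al. (2026) combine local training with bidirectional compression for smooth problems.

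**Safe optimization.** For smooth convex problems with a strictly feasible start and a noisy centralized oracle, Usmanova et al. (2022) use $\tilde O(\epsilon^{-6})$ samples. Usmanova and Levy (2025) use $\tilde O(\epsilon^{-4})$ for one constraint. Neither considers communication, which is our focus.

**Bit lower bounds.** The subject begins with Tsitsiklis and Luo (1987). Vempala et al. (2020) and Korhonen and Alistarh (2021) prove bounds that, unlike ours, allow unrestricted access to local inputs. The order $dN^2$ for compressed stochastic gradients is known (Acharya et al., 2021), and it corresponds to the large-$n$ end of our uplink bound. Lemma 9 adds the finite-$n$ bound $d\sqrt nN$ and the downlink bound $dN$. Its use of rotation invariance follows matrix-vector lower bounds such as that of Braverman et al. (2020). Charging $\Omega(d)$ bits per informative direction is also central to Marsden et al. (2022).

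**Borrowed tools.** The upper bound uses the following existing ideas.

- Lemma 3 is a form of channel simulation (Harsha et al., 2010), which Isik et al. (2024) apply to federated updates.
- The one-bit code is the spherical mechanism of Duchi et al. (2018).
- Gaussian smoothing follows Duchi et al. (2012), and organizing Gaussian queries around a few centers is related to Carmon et al. (2023).
- The outer loop builds on Lan (2012), on the inexact oracles of Devolder et al. (2014), and on level reformulations (Lemaréchal et al., 1995).
- Tracking constraint values through increments is close in spirit to the recursive estimator of Upadhyay et al. (2026).
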